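# Transient losses in droop-controlled microgrids from a step-response energy balance

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the formula of Tegling, Gayme and Sandberg for the transient power losses of a droop-controlled microgrid with variable voltages. As in their theorem, the model is linearized, phase and voltage dynamics are decoupled, the network is connected, and the inverters, shunts and resistance-to-reactance ratios are uniform. Under a step disturbance, each of the two loss outputs moves like a damped spring pulled by a constant force. The energy absorbed by the damper is proportional to the squared $\mathcal H_2$ norm, and it equals half the work done by the force. One integration thus gives both terms of the formula, with no state transformation and no Lyapunov equation. For the decoupled model with non-uniform parameters, the same balance gives two-sided bounds.

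## I. Introduction

Inverters in a microgrid respond to disturbances by exchanging power, and some of this power is lost in the lines. Bamieh and Gayme [1] measured such losses in networks of synchronous generators by an $\mathcal H_2$ norm. Tegling, Gayme and Sandberg [2] extended the analysis to droop-controlled inverters whose voltages may also vary. Their main theorem, for a uniform network with decoupled dynamics, splits the losses into a phase term that is independent of the topology and a voltage term that grows with the Laplacian eigenvalues.

The proof in [2] follows [1]. It locates the eigenvalues of the state matrix, transforms the system into $N$ modal subsystems, discards an unobservable one, and solves a $3\times3$ Lyapunov equation for each of the others. Later work offers other routes to the phase term. Poolla, Bolognani and Dörfler [3] avoid the modal decomposition by taking traces of two blocks of a constrained Lyapunov equation. Wang et al. [4] obtain the stationary covariance, also from a Lyapunov equation. Paganini and Mallada [5] compute the $\mathcal L_2$ cost of a step disturbance mode by mode, and their expression is used for network design in [6].

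The proof given here uses only the final value of a step response. It rests on a classical fact of mechanics: when a constant load is applied to a damped linear spring at rest, half of the work is stored and half is dissipated. This is associated with Clapeyron's theorem; see Fosdick and Truskinovsky [7]. The resulting link between a noise variance and a static response is an instance of the fluctuation–dissipation relation [8]. Neither principle is new, and neither is assumed below. The contribution is to apply the energy balance to the loss *output* itself, which treats phase and voltage together and excludes the drifting mean phase from the start.

Sections II and III recall the model and the performance measure. Section IV contains the whole proof of the theorem of [2]. Section V, which that proof does not need, treats non-uniform parameters, and Section VI concludes.

## II. Problem setup

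Consider a connected network of $N\ge2$ inverters. Each line has susceptance $b_{ik}>0$ and conductance $g_{ik}\ge0$, and $L_B$ and $L_G$ are the corresponding weighted Laplacians. The eigenvalues of $L_B$ are $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$, and its kernel is spanned by the all-ones vector $\mathbf 1$.

Let $\delta,V\in\mathbb R^N$ be the deviations of the phase angles and voltage magnitudes from the operating point. After eliminating the frequency $\omega=\dot\delta$, the linearized, decoupled model of [2] reads

$$
\begin{aligned}
\tau_P\ddot\delta+\dot\delta+k_PL_B\,\delta&=\mathrm w^\omega,\\
\tau_Q\dot V+(c_QI+k_QL_B)V&=\mathrm w^V,
\end{aligned}\tag{1}
$$

where $\mathrm w^\omega,\mathrm w^V$ are disturbances. The assumptions are those of [2]:

i) All inverters have the same droop gains $k_P,k_Q>0$ and time constants $\tau_P,\tau_Q>0$.

ii) All nodes have the same shunt susceptance $\bar b$, and $c_Q=1+2k_Q\bar b>0$.

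iii) All lines have the same ratio $\alpha=g_{ik}/b_{ik}$, so that $L_G=\alpha L_B$.

## III. System performance

To second order, the instantaneous resistive loss is $\delta^TL_G\delta+V^TL_GV$. This equals $|y^\delta|^2+|y^V|^2$ for the outputs

$$
y^\delta=R\delta,\qquad y^V=RV,\qquad R:=L_G^{1/2}.\tag{2}
$$

Let $H$ be the system (1)–(2), and let $h_j(t)$ be its response to a unit impulse in the $j$th input. By definition,

$$
\|H\|_2^2=\sum_j\int_0^\infty|h_j(t)|^2\,dt .
$$

If $H$ starts at rest and is driven by white noise of unit covariance, the expected loss at time $t$ is $\sum_j\int_0^t|h_j|^2$. Hence $\|H\|_2^2$ is the expected steady-state loss. Since the two channels of (1) do not interact, $\|H\|_2^2=\|H^\delta\|_2^2+\|H^V\|_2^2$, where $H^\delta$ and $H^V$ are the phase and voltage channels.

## IV. Analysis of the uniform network

Each channel is a system $G$ of the form $m\ddot x+d\dot x+Kx=\mathrm w$, $y=Rx$, with

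$$
(m,d,K)=
\begin{cases}
(\tau_P,\ 1,\ k_PL_B)&\text{for }H^\delta,\\
(0,\ \tau_Q,\ c_QI+k_QL_B)&\text{for }H^V.
\end{cases}
$$

In both cases $K$ is symmetric, commutes with $R=\sqrt\alpha L_B^{1/2}$, and restricts to a positive definite operator on $\mathbf 1^\perp$. Its pseudoinverse $K^\dagger$ inverts it on that subspace.

### A. Step response and stability

Start $G$ at rest and apply the unit step $\mathrm w=e_i$ at node $i$. Multiplying the dynamics by $R$ gives

$$
m\ddot y+d\dot y+Ky=f,\qquad f:=Re_i,\tag{3}
$$

with $y(0)=0$ and $m\dot y(0)=0$. Both $y$ and $f$ lie in the range of $R$, so (3) is an equation on $\mathbf 1^\perp$. Its characteristic roots there solve $ms^2+ds+\kappa=0$, where $\kappa>0$ is an eigenvalue of $K$. Since $m\ge0$ and $d>0$, these roots have negative real parts. Therefore

$$
y(t)\to K^\dagger f,\qquad \dot y(t)\to0\qquad(t\to\infty).
$$

### B. $\mathcal H_2$ norm calculation

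Take the inner product of (3) with $\dot y$ and integrate:

$$
d\int_0^\infty|\dot y|^2\,dt
=\Big[f^Ty-\tfrac12y^TKy-\tfrac m2|\dot y|^2\Big]_0^\infty
=\tfrac12f^TK^\dagger f.\tag{4}
$$

The derivative $\dot y$ of the step response is the impulse response $h_i$. Summing (4) over $i$ thus gives

$$
\|G\|_2^2=\frac1{2d}\operatorname{tr}(RK^\dagger R)=\frac{\alpha}{2d}\operatorname{tr}(L_BK^\dagger).\tag{5}
$$

This yields the main theorem of [2].

**Theorem 1.** *For a connected network satisfying (i)–(iii), the decoupled system (1)–(2) has finite $\mathcal H_2$ norm, and*

$$
\boxed{\;\|H\|_2^2=\frac{\alpha}{2k_P}(N-1)+\frac{\alpha}{2\tau_Q}\sum_{n=2}^N\frac1{\frac{c_Q}{\lambda_n}+k_Q}.\;}
$$

*Proof.* The nonzero eigenvalues of $L_BK^\dagger$, indexed by $n=2,\dots,N$, are $1/k_P$ for the phase channel and $\lambda_n/(c_Q+k_Q\lambda_n)$ for the voltage channel. Insert them in (5), with $d=1$ and $d=\tau_Q$ respectively, and add. ∎

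Equation (4) also explains the form of the result. The time constant $\tau_P$ is absent because it acts as a mass, and the kinetic energy vanishes at both ends of the motion. The phase term is independent of the topology because its stiffness $k_PL_B$ is proportional to the loss weight $\alpha L_B$. In the voltage channel, the extra stiffness $c_QI$ breaks this proportionality.

**Remark 1.** For $K=L_B$, the value of the integral in (4) is that of [5, Eq. (28)], where it is found by modal decomposition and the evaluation of scalar inner products. The same dissipation law appears in Gramian form in [3, Thm. 3], for an output that measures frequency. Passing to the step response is what makes it applicable to the outputs (2), since it turns them into velocities.

## V. Performance with non-uniform parameters

We now drop the uniformity in (i)–(iii) but keep the dynamics decoupled. The model of [2] becomes

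$$
\begin{aligned}
T_P\ddot\delta+\dot\delta+K_PL_B\,\delta&=\mathrm w^\omega,\\
T_Q\dot V+(C_Q+K_QL_B)V&=\mathrm w^V,
\end{aligned}\tag{6}
$$

where $K_P,K_Q,T_P,T_Q,C_Q$ are diagonal with positive entries $k_{P_j},k_{Q_j},\tau_{P_j},\tau_{Q_j},c_{Q_j}$. The output matrix no longer commutes with the dynamics, but transposing the system serves the same purpose.

**Proposition 2.** *For a connected network, the system (6) with outputs (2) satisfies*

$$
\|H\|_2^2=\frac{\operatorname{tr}(L_GL_B^\dagger)}{2\mu_P}
+\frac{\operatorname{tr}\big(L_G(L_B+K_Q^{-1}C_Q)^{-1}\big)}{2\mu_Q}
$$

*for some $\mu_P\in[\min_jk_{P_j},\max_jk_{P_j}]$ and $\mu_Q\in[\min_jk_{Q_j}\tau_{Q_j},\max_jk_{Q_j}\tau_{Q_j}]$.*

*Proof.* Multiply the two equations in (6) by $S=K_P^{-1}$ and $S=K_Q^{-1}$ respectively. Each becomes $M\ddot x+D\dot x+Kx=S\mathrm w$, where $(M,D,K)$ is

$$
(K_P^{-1}T_P,\ K_P^{-1},\ L_B)\quad\text{or}\quad(0,\ K_Q^{-1}T_Q,\ L_B+K_Q^{-1}C_Q).
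$$

These matrices are symmetric, so the channel's transfer matrix $G(s)$ has transpose $S(Ms^2+Ds+K)^{-1}R$. Transposition preserves the norm, so

$$
\|G\|_2^2=\sum_i\int_0^\infty|S\dot z_i|^2\,dt,
$$

where $z_i$ solves $M\ddot z+D\dot z+Kz=f$ from rest, with $f=Re_i$.

Fix $i$ and put $u=z-K^\dagger f$. Since $f\perp\mathbf 1$, we have $KK^\dagger f=f$, so $u$ solves the homogeneous equation. Integrating against $\dot z$ as in (4) gives

$$
\int_0^t\dot z^TD\dot z=\tfrac12f^TK^\dagger f-\tfrac12u(t)^TKu(t)-\tfrac12\dot z(t)^TM\dot z(t).\tag{7}
$$

Every characteristic root satisfies $s^2v^*Mv+s\,v^*Dv+v^*Kv=0$ for some $v\neq0$. Hence it is zero or has negative real part, and $u$ is a polynomial plus exponentially decaying terms. By (7), $\dot z$ is square integrable, so the polynomial is constant. Thus $u$ is bounded, $\dot z\to0$, and $Ku=-M\ddot z-D\dot z\to0$. Letting $t\to\infty$ in (7) and summing over $i$ gives

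$$
\sum_i\int_0^\infty\dot z_i^TD\dot z_i\,dt=\tfrac12\operatorname{tr}(L_GK^\dagger).
$$

Finally, $S^2=\operatorname{diag}\{1/\mu_j\}D$, with $\mu_j=k_{P_j}$ for the phase channel and $\mu_j=k_{Q_j}\tau_{Q_j}$ for the voltage channel. Therefore $D/\max_j\mu_j\preceq S^2\preceq D/\min_j\mu_j$, and the claim follows. ∎

The formula is explicit whenever the gains $k_{P_j}$ are all equal and the products $k_{Q_j}\tau_{Q_j}$ are all equal. The phase term is not new: it also follows from the trace identity in the proof of [3, Thm. 2].

## VI. Summary and conclusions

The loss formula of [2] follows, under its original assumptions, from the single energy balance (4). The argument covers both channels at once, and the only equation it solves is the static one $Ky=f$. Applied to the transposed system, it bounds the losses of decoupled networks with non-uniform parameters. It relies on the symmetry of the stiffness matrix, and no claim is made about the cross-coupled model also studied in [2].
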